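\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\etab}{\bar\eta}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}[1]{\left\Vert #1\right\Vert_{\mathrm{TV}}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\pred}[1]{\mathbf{1}_{\{#1\}}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\osc}{osc}

\title{The $\eta$-mixing coefficients of stationary processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The matrix of $\eta$-mixing coefficients of a finite random sequence is known to be arbitrary, except that its entries lie in $[0,1]$ and do not increase along rows. We ask what remains of this freedom for strictly stationary processes.

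We show that stationarity imposes a family of linear inequalities, indexed by finite paths in the matrix, and that up to an arbitrarily small uniform error it imposes nothing else. A matrix is attained exactly if each of its diagonals is bounded away from zero and the inequalities hold, for finite and infinite paths, with a uniform multiplicative margin. These constructions use an uncountable alphabet; finite alphabets suffice for entrywise approximation. For finite alphabets we also prove a gap theorem: either only finitely many rows are nonzero, or $\limsup_i\sqrt{i}\,\etab_{i,i+1}\ge 2/\pi$. The order $1/\sqrt i$ is optimal.
\end{abstract}

\section{Introduction}
\subsection{Preliminaries}

Every measure of dependence comes with an inverse problem: which values can it take? For the classical strong mixing conditions this is asked of strictly stationary sequences, and the examples of Kesten and O'Brien \cite{KO} show that the rates are essentially unrestricted. In particular, $\phi$-mixing coefficients can be specified to within an arbitrarily small error; see Bradley's survey \cite{Bradley}. Zhao \cite{Zhao} has recently removed the error for two-dependent sequences.

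We consider the inverse problem for $\eta$-mixing. Let $X_1,X_2,\ldots$ take values in an alphabet $\Omega$. For $1\le i<j$, $y\in\Omega^{i-1}$ and $w,w'\in\Omega$, put
\[
\eta_{ij}(y,w,w')=\TV{\calL(X_j^\infty\mid X_1^i=yw)-\calL(X_j^\infty\mid X_1^i=yw')},
\]
and let $\etab_{ij}$ be the supremum over all words $yw,yw'$ of positive probability.\footnote{We allow $\Omega$ to be any standard Borel space. The supremum is then an essential supremum, where $y$ is distributed as $X_1^{i-1}$ and $w,w'$ are conditionally independent copies of $X_i$ given $y$.} Thus $\etab_{ij}$ is the largest effect that the $i$th observation can have on the process from time $j$ onward. It is the increasing limit, as $n\to\infty$, of the corresponding coefficient of the finite sequence $X_1^n$. We call $(\etab_{ij})_{i<j}$ the \emph{mixing matrix}. These coefficients govern the concentration inequalities of Samson \cite{Samson}, Chazottes et al.\ \cite{CCKR}, and Kontorovich and Ramanan \cite{KR}.

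Call a matrix $H=(h_{ij})$ \emph{valid} if
\begin{itemize}
\item[(P1)] it is strictly upper triangular,
\item[(P2)] its entries lie in $[0,1]$,
\item[(P3)] $h_{i,j+1}\le h_{ij}$ whenever $i<j$.
\end{itemize}
Kontorovich \cite{K} proved that the mixing matrices of sequences of length $n$ are exactly the valid $n\times n$ matrices. He deduced that for infinite sequences, over the alphabet $\{0,1\}^{\mathbb N}$, the growth of the row sums is essentially arbitrary. His construction treats each row separately, and the resulting processes are not stationary. As far as we know, the stationary problem has not been considered.

\subsection{Main results}

Which infinite valid matrices belong to stationary processes? Stationarity does not force $\etab_{ij}$ to depend only on $j-i$, since the row index is also the length of the observed past. It does tie the rows together, and we determine how.

Write $h(i,k)=h_{i,i+k}$ for the entry in row $i$ and diagonal $k\ge1$. A \emph{path below} $(i,k)$ is a sequence $\gamma=(i_0,i_1,\ldots)$ of positive integers with
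\[
i_0>i,\qquad i_{n+1}\ge i_n-1,
\]
which stops on reaching $1$ and is infinite if it never does. It selects one entry from each of the diagonals $k,k+1,\ldots$, and we define
\[
\cost(\gamma)=\sum_n\bigl(2-\pred{i_n=1}\bigr)\,h(i_n,k+n).
\]
Consider the following conditions, each required for all $i,k\ge1$:
\begin{itemize}
\item[(P4)] $h(i,k)\le\cost(\gamma)$ for every finite path $\gamma$ below $(i,k)$;
\item[(P5)] $h(i,k)\le\cost(\gamma)$ for every infinite path $\gamma$ below $(i,k)$.
\end{itemize}
The first instance of (P4) is $h_{12}\le 2h_{23}+h_{13}$. If all entries above the main diagonal equal $c$, apart from one larger entry $h_{i,i+1}$, then (P4) reduces to $h_{i,i+1}\le(2i+1)c$.

Our main result, Theorem \ref{thm:main}, states that (P1)--(P4) describe the uniform closure of the set of stationary mixing matrices. They also describe the entrywise closure when only finite alphabets are allowed. Adding (P5) gives the matrices that can be approximated by processes with trivial past tail, with any prescribed positive error $\eps_k$ on the $k$th diagonal. The errors cannot always be removed. They can be removed if each diagonal is bounded away from zero and (P4) and (P5) hold with a uniform multiplicative margin. In particular, every valid Toeplitz matrix with positive entries above the main diagonal is attained exactly (Corollary \ref{cor:toeplitz}).

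We then turn to matrices whose rows tend to zero, where an obstruction of a different kind appears. By Theorem \ref{thm:gap}, a stationary process on a finite alphabet satisfies
\[
\limsup_{i\to\infty}\sqrt i\;\etab_{i,i+1}\ \ge\ \frac2\pi ,
\]
unless it is a finite mixture of periodic product measures and has only finitely many nonzero rows. This is reminiscent of the Morse--Hedlund theorem \cite{MH}, in which sufficiently low complexity forces periodicity. Proposition \ref{prop:sharp} shows that the exponent is optimal, that the constant cannot be raised above $\sqrt{2/\pi}$, and that $\limsup$ cannot be replaced by $\liminf$.

\subsection{Notation}

We write $X_s^t=(X_s,\ldots,X_t)$, and $X_I$ for the restriction of $X$ to an interval $I$. As with $H$, we put $\etab(i,k)=\etab_{i,i+k}$. The total variation distance is $\sup_E|\mu(E)-\mu'(E)|$. The essential supremum of a random variable $Z$ minus its essential infimum is denoted by $\osc Z$.

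Stationary means strictly stationary, and stationary processes are extended to the index set $\Z$. Such a process is \emph{regular} if its past tail $\calT=\bigcap_t\sigma(X_{-\infty}^t)$ is trivial. Regular processes are ergodic.

We use two consequences of the definition of $\etab_{ij}$. With $E$ ranging over $\sigma(X_j^\infty)$,
\begin{align}
|\P(E\mid X_1^i)-\P(E\mid X_1^{i-1})|&\le\etab_{ij}\quad\text{a.s.},\label{eq:incr}\\
\sup_E\,\osc\P(E\mid X_1^i)&\ge\etab_{ij},\quad\text{with equality if }i=1.\label{eq:osc}
\end{align}
The first follows by averaging over $w'$. For the second, compute total variation on a countable generating algebra.

\section{Constructions and proofs}

We first explain where the paths come from.

\begin{lemma}\label{lem:nec}
The mixing matrix of a stationary process satisfies (P4). If the process is regular, it also satisfies (P5).
\end{lemma}

\begin{proof}
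Fix $E\in\sigma(X_0^\infty)$ and write $M_I=\P(E\mid X_I)$. Let $\gamma=(i_n)$ be a path below $(i,k)$. Let $I$ be the interval of length $i$ ending at $-k$, let $I_n$ be the interval of length $i_n$ ending at $-k-n$, and let $I_n^-$ be $I_n$ without its right endpoint. The definition of a path gives $I\subset I_0$ and $I_n^-\subset I_{n+1}$. Hence $M_I=\E[M_{I_0}\mid X_I]$. By \eqref{eq:incr} and stationarity, whenever $i_n\ge2$ we have
\[
M_{I_n}=\xi_n+\E[M_{I_{n+1}}\mid X_{I_n^-}],\qquad |\xi_n|\le\etab(i_n,k+n).
\]
Iterating, we obtain
\begin{equation}\label{eq:expand}
M_I=\sum_{n<L}T_n\xi_n+T_LM_{I_L},
\end{equation}
where each $T_n$ is a composition of conditional expectations. If the path ends with $i_L=1$, then $\osc M_{I_L}\le\etab(1,k+L)$ by \eqref{eq:osc}. Conditional expectations do not increase oscillation, so $\osc M_I\le\cost(\gamma)$.

If the path is infinite and the process is regular, then
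\[
\|T_LM_{I_L}-\P(E)\|_1\le\|\P(E\mid X_{-\infty}^{-k-L})-\P(E)\|_1\longrightarrow0 .
\]
Thus \eqref{eq:expand} gives $|M_I-\P(E)|\le\frac12\cost(\gamma)$ a.s., and again $\osc M_I\le\cost(\gamma)$. In both cases \eqref{eq:osc} completes the proof.
\end{proof}

For the converse we assemble elementary pieces, each of which acts by biasing a later coin; this much is borrowed from \cite{K}. There the pieces occupy different rows, so one can take their product. By Lemma \ref{lem:nec}, a stationary piece designed for one entry must affect other rows as well. We have to spread these effects so that they fit under $H$, and then combine the pieces so that their effects do not add up.

Until Theorem \ref{thm:main}, fix positive numbers $\eps_1,\eps_2,\ldots$, a number $\lambda\in[\frac12,1]$, and a valid matrix $H$ such that
\begin{equation}\label{eq:margin}
h(i,k)\le\lambda\cost(\gamma)\quad\text{for all $i,k$ and all finite or infinite paths $\gamma$ below $(i,k)$.}
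\end{equation}
A \emph{type} is a triple $g=(m,\ell,a)$, where $m,\ell\ge1$ and $a$ is a rational number with $0<a<h(m,\ell)$. The piece of type $g$ will ensure that $\etab(m,\ell)\ge a$. It consists of a rare word followed by a coin. The next lemma specifies the bias $b(s,t)$ that the coin should appear to have to someone who has seen positions $s,\ldots,t$ of the word. Here $\kappa(t)$ is the distance from position $t$ to the coin.

\begin{lemma}\label{lem:ladder}
For every type $(m,\ell,a)$ there are an integer $N>m$ and numbers $b(s,t)\in[0,a]$, $0\le s\le t\le N$, nonincreasing in $s$, with the following properties. Put $\kappa(t)=\ell+N-t$ and $s_0=N-m+1$.
\begin{itemize}
\item[(i)] For $s\ge s_0$ we have $b(s,t)=0$, except that $b(s_0,N)=a$.
\item[(ii)] We have $b(0,0)=0$, and $b(s,s)\le\lambda h(1,\kappa(s))$ for $s<s_0$.
\item[(iii)] For $s<s_0$ and $t>s$,
\[
|b(s,t)-b(s,t-1)|\le2\lambda h(i,\kappa(t))
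\]
holds with $i=t-s+1$. If $s=0$, it holds for every $i\ge t+1$.
\end{itemize}
\end{lemma}

\begin{proof}
For $N>m$, define $D=D_N$ recursively by
\begin{align*}
D(0,t)&=2\sum_{u=1}^t\ \inf_{i>u}h(i,\kappa(u)),&&0\le t\le N,\\
D(s,s)&=\min\{D(s-1,s),\ h(1,\kappa(s))\},&&1\le s\le N,\\
D(s,t)&=\min\{D(s-1,t),\ D(s,t-1)+2h(t-s+1,\kappa(t))\},&&1\le s<t\le N.
\end{align*}
Then $D$ is nonincreasing in $s$. It is nondecreasing in $t$ by induction on $s$, because $D(s-1,t)\ge D(s-1,t-1)\ge D(s,t-1)$. It follows that $\min\{a,\lambda D\}$ satisfies (ii) and (iii). Use this function as $b$ for $s<s_0$, and define $b$ by (i) for $s\ge s_0$. The result is nonincreasing in $s$ provided that $\lambda D_N(N-m,N)\ge a$. By \eqref{eq:margin}, it therefore suffices to prove
\begin{equation}\label{eq:liminf}
d:=\liminf_{N\to\infty}D_N(N-m,N)\ \ge\ \inf\{\cost(\gamma):\gamma\text{ below }(m,\ell)\}.
\end{equation}

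Pass to a sequence of $N$ along which the limit is $d$. Unwind the recursion from $(N-m,N)$, always following a minimizing alternative, and call $t-s+1$ the current row. The initial row is $m+1$. Decreasing $s$ is free and increases the row. Decreasing $t$ incurs a payment, decreases the row by one, and moves to the next diagonal. If the unwinding ends with a payment $h(1,\kappa(s))$, then the rows of the payments form a finite path below $(m,\ell)$ of cost $D_N(N-m,N)$. If this happens for infinitely many $N$, we are done.

Otherwise it ends at $s=0$ for all large $N$. Choosing near-minimizers in the definition of $D(0,t)$, we obtain rows $i_0,\ldots,i_{N-1}\ge2$ with
\[
i_0>m,\qquad i_{n+1}\ge\min\{i_n-1,N-n\},\qquad 2\sum_{n<N}h(i_n,\ell+n)\le D_N(N-m,N)+\frac1N .
\]
Along a further subsequence, each $i_n$ converges to some $i_n^*\in\{2,3,\ldots,\infty\}$, and $i_{n+1}^*\ge i_n^*-1$. Put $h(\infty,k)=\liminf_ih(i,k)$. Fatou's lemma gives $2\sum_nh(i_n^*,\ell+n)\le d$. The infinite $i_n^*$, if any, form a final segment. Given $\eps>0$, replace them by an increasing sequence of large integers, raising the $n$th term of the sum by at most $\eps2^{-n}$. This yields an infinite path below $(m,\ell)$ of cost at most $d+4\eps$, and \eqref{eq:liminf} follows.
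\end{proof}

Let $G$ be any set of types. We now construct a process $X$ from $G$. All the parameters below depend on the type, which we display as a subscript only when needed.

\medskip\noindent\emph{Parameters.} For each type, take $N$ and $b$ from Lemma \ref{lem:ladder} and let $K=\kappa(-1)=\ell+N+1$. Choose $0<\delta\le\frac14$ such that
\begin{equation}\label{eq:delta}
a+\delta\le h(m,\ell),\qquad \delta\le\eps_k/3\quad\text{for all }k\le K .
\end{equation}
The numbers $\beta(s,t)=b(s,t)+\delta2^{-s}$ lie in $(0,1]$ and are strictly decreasing in $s$. So there are positive weights $\nu(r,t)$ with
\begin{equation}\label{eq:weights}
\sum_{r=0}^s\nu(r,t)=\frac1{\beta(s,t)},\qquad0\le s\le t\le N .
\end{equation}
Set also $\beta(0,-1)=0$ and $\nu(r,r-1)=1$. Choose $q>0$ so small that
\[
c(r,t):=q\,\frac{\nu(r,t+1)}{\nu(r,t)}\le\delta\qquad(0\le r\le N,\ r-1\le t<N),
\]
and put $c(r,N)=0$.

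\medskip\noindent\emph{A hidden chain.} The Markov chain $(S_u)_{u\in\Z}$ has a \emph{blank} state and states $(g,\sigma,r,t)$, with type $g\in G$, \emph{sign} $\sigma=\pm1$, \emph{label} $0\le r\le N$ and \emph{position} $r-1\le t\le N$. States with $t=r-1$ are \emph{initial}. The transitions are as follows.
\begin{itemize}
\item From every state, the chain moves to the initial state $(g,\sigma,r,r-1)$ with probability $\alpha_gq^{r-1}$. The constants $\alpha_g>0$ are chosen so that these probabilities have total $\alpha\le\frac12$.
\item From $(g,\sigma,r,t)$ it \emph{continues} to $(g,\sigma,r,t+1)$ with probability $c(r,t)$.
\item Otherwise it moves to the blank state.
\end{itemize}
We drive the chain by independent uniform variables $\zeta_u\in[0,1]$. Values below $\alpha$ select an initial state, in a way that does not depend on the current state, and values above $1-c(r,t)$ make the chain continue. A value in $(\frac12,\frac34)$ always produces the blank state. Hence the stationary chain exists and $S_u$ is a function of $\zeta_{-\infty}^u$. Multiplying transition probabilities gives
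\begin{equation}\label{eq:stat}
\P\{S_u=(g,\sigma,r,t)\}=\alpha_g\,q^t\,\nu(r,t).
\end{equation}
A \emph{run} is a visit to an initial state together with its continuations. It is \emph{genuine} if its label is $0$, and a \emph{decoy} otherwise.

\medskip\noindent\emph{Coins.} For each $g\in G$ and $T\in\Z$ there is a coin $B_T^g=\pm1$. A run of type $g$ that has position $t$ at time $u$ \emph{aims} at the coin $B^g_{u+\kappa(t)}$; this coin stays the same throughout the run. A genuine run aiming at $B_T^g$ starts at time $T-K_g$, so there is at most one. Given the chain, the coins are independent. A coin has mean $\sigma\beta(0,e)$ if a genuine run with sign $\sigma$ and final position $e$ aims at it, and mean $0$ otherwise.

\medskip\noindent\emph{The process.} The \emph{letter} $V_u$ equals $S_u$ if that state is blank or initial. For any other state, the letter shows only the type, the position and the sign, and the sign too is omitted if $s_0\le t<N$. Put
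\[
X_u=\bigl(V_u,(B_u^g)_{g\in G}\bigr).
\]
A run ends before the coin it aims at is tossed. Thus $X_u$ is a fixed function of the present and past of an i.i.d.\ sequence, and $X$ is stationary and regular. Its alphabet is finite if $G$ is finite.

\medskip
To analyze $X_1^\infty$, we may ignore the runs that end before time $1$. Indeed, their signs are independent, uniform and independent of the rest of the chain, and averaging over these signs turns their coins into independent fair coins. Runs that start at time $1$ or later are identified completely by their initial letters. There remains at most one run, which started before time $1$ and is in progress at time $1$. We call it the \emph{inherited} run. Its label, and possibly its sign, are the only features of $S_1^i$ not determined by $V_1^i$.

The \emph{provisional mean} of a coin at time $i$ is the mean it would have if the chain were blank after time $i$. For a word $v$ of length $i$, the \emph{forecast} $F_v$ assigns to each coin after time $i$ the conditional expectation of its provisional mean given $V_1^i=v$.

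Suppose that $v$ consists entirely of positions $s,\ldots,t$ of the inherited run. The possible labels are $r\le s$, and by \eqref{eq:stat} their conditional probabilities are proportional to $\nu(r,t)$. By \eqref{eq:weights}, the run is genuine with conditional probability $\beta(s,t)/\beta(0,t)$. The forecast for its coin is therefore
\begin{equation}\label{eq:forecast}
\sigma\beta(s,t)\ \text{ if $v$ shows the sign $\sigma$},\qquad 0\ \text{ if $v$ does not show the sign}.
\end{equation}
This is the purpose of the decoys: they dilute the bias by an amount that depends on where the observation began.

Let $\Lambda_v$ be the following law for $X_{i+1}^\infty$. Restart the chain from the blank state at time $i$. Give the coins aimed at by subsequent genuine runs their usual means, give all other coins the means $F_v$, and toss the coins independently.

\begin{lemma}\label{lem:cut}
The conditional law of $X_{i+1}^\infty$ given $X_1^i$ depends only on $v=V_1^i$. For every $k\ge1$, its restriction to times $\ge i+k$ is within $\eps_k/3$ in total variation of the restriction of $\Lambda_v$. The two laws coincide if the last letter of $v$ is blank or has position $N$.
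\end{lemma}

\begin{proof}
Given $v$, the only coin that can carry information about the inherited run is the one it aims at. If this coin comes after time $i$, then the coins observed up to time $i$ have means determined by $v$ and are conditionally independent of the future. If it comes at or before time $i$, then the inherited run ended before time $i$. In that case $v$ determines $S_i$, and the label and sign of the inherited run have no bearing on $X_{i+1}^\infty$. This proves the first claim.

Now cut off the run in progress at time $i$, if there is one, keeping the same $\zeta_u$ and the same randomness for tossing the coins. At most one coin has a provisional mean not determined by $v$, so the modified future has conditional law $\Lambda_v$. The two futures agree unless the run continues at time $i+1$. If its type is $g$, this has conditional probability at most $\delta_g$, and it is impossible at position $N$. Even if it continues, the same later runs start at the same times in both versions. The futures then differ only in the remaining letters of this run and in its coin, all of which occur by time $i+K_g$. The distance is thus at most $\delta_g\pred{k\le K_g}\le\eps_k/3$.
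\end{proof}

\begin{lemma}\label{lem:coeff}
The process $X$ satisfies
\[
\etab(i,k)\le\max\{h(i,k),\ \lambda h(i,k)+\eps_k\}\qquad\text{for all }i,k,
\]
and $\etab(m,\ell)\ge a$ for every $(m,\ell,a)\in G$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:cut}, it is enough to condition on the letters. Fix words $yw,yw'$ of length $i$ and positive probability, and let $d$ be the distance between $\Lambda_{yw}$ and $\Lambda_{yw'}$ on times $\ge i+k$.

A forecast at time $i$ vanishes on the coins $B_T^g$ with $T>i+K_g$, and only these coins can be aimed at by later genuine runs. The coins on which the two forecasts differ are therefore independent of everything else under both laws. So $d$ is the distance between the two product laws of those among them that occur at times $\ge i+k$. For a single coin with means $f$ and $f'$, the distance is $\frac12|f-f'|$.

Call the pair of words \emph{special} if, for some type $(m,\ell,a)$, both consist of positions $s_0,\ldots,N$ of an inherited run, and their last letters show opposite signs. Then $i=m$, and Lemma \ref{lem:cut} involves no error. By \eqref{eq:forecast}, the true distance between the conditional laws is
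\[
\beta(s_0,N)\pred{k\le\ell},\qquad\text{where } a\le\beta(s_0,N)\le h(m,\ell).
\]
This is at most $h(m,k)$ by (P3). Special pairs of every type have positive probability, so $\etab(m,\ell)\ge a$.

For all other pairs we claim that
\begin{equation}\label{eq:claim}
d\le\lambda h(i,k)+\eps_k/3 .
\end{equation}
Together with Lemma \ref{lem:cut}, this will finish the proof. We use repeatedly that a coin at time $i+\kappa(t)$ matters only if $k\le\kappa(t)$, and that in this case $h(i,\kappa(t))\le h(i,k)$ and $\delta\le\eps_k/3$.

Suppose first that $i\ge2$. A run starting at time $i$ does not change the forecast, since $\beta(0,-1)=0$. If the inherited run ended before time $i-1$, then $y$ determines $S_{i-1}$, and the last letter says nothing further about that run. Hence the forecasts can differ only at the coin of the run $R$ in progress at time $i-1$. They agree if there is no such run, if $R$ is a decoy whose initial letter is in $y$, or if $R$ has already reached position $N$. In the remaining cases let $t-1<N$ be the position of $R$ at time $i-1$, so that its coin is at time $i+\kappa(t)$.

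\emph{Case 1: $R$ is genuine and its initial letter is in $y$.} Then $i\ge t+2$, and the forecast is $\sigma\beta(0,t)$ or $\sigma\beta(0,t-1)$. These differ by $\delta$ if $t=0$. If $t\ge1$, they differ by at most $2\lambda h(i,\kappa(t))$, by Lemma \ref{lem:ladder}(iii).

\emph{Case 2: $R$ is inherited and $y$ shows positions $s,\ldots,t-1$ with $s<s_0$.} Then $i=t-s+1$ and the sign is visible. If $R$ continues, the forecast is $\sigma\beta(s,t)$. If a new run starts, it is $\sigma\beta(s,t-1)$, because the probability of this transition does not depend on the label of $R$. If the last letter is blank, the conditional law of the label is reweighted by the factors $1-\alpha-c(r,t-1)$. These lie between $(1-2\delta)(1-\alpha)$ and $1-\alpha$, so the law changes by at most $2\delta$ in total variation, and the forecast is within $2\delta$ of $\sigma\beta(s,t-1)$. By Lemma \ref{lem:ladder}(iii), any two of these forecasts differ by at most $2\lambda h(i,\kappa(t))+2\delta$.

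\emph{Case 3: as in Case 2, but with $s\ge s_0$.} Now $y$ does not show the sign. The forecast is $0$ unless $t=N$ and $R$ continues, in which case it is $\pm\beta(s,N)$. If $s>s_0$, then $\beta(s,N)\le\delta$. If $s=s_0$, $t=N$ and the pair is not special, the forecasts differ by at most $\beta(s_0,N)\le h(m,\ell)\le2\lambda h(i,\kappa(t))$, since $\lambda\ge\frac12$.

This proves \eqref{eq:claim} for $i\ge2$. Now let $i=1$. A single letter has a nonzero forecast only if it is a noninitial letter showing a sign $\sigma$ and a position $t$. The forecast is then $\sigma\beta(t,t)$, on one coin at time $1+\kappa(t)$. By Lemma \ref{lem:ladder}(i) and (ii),
\[
\beta(t,t)\le\lambda h(1,\kappa(t))+\delta,
\]
except when $m=1$ and $t=N$, in which case $\beta(t,t)\le h(1,\kappa(t))$. If two different letters bias the same coin, they have the same type and position and opposite signs. Then either the pair is special or the displayed bound gives \eqref{eq:claim}.

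Otherwise we are comparing two coins $B,B'$ with means $(f,0)$ under one law and $(0,f')$ under the other. Here $f$ or $f'$ is taken to be zero if the corresponding letter biases no coin at a time $\ge1+k$. We get
\[
d=\frac18\sum_{B,B'=\pm1}|fB-f'B'|=\frac12\max\{|f|,|f'|\}\le\frac12\Bigl(h(1,k)+\frac{\eps_k}3\Bigr),
\]
and \eqref{eq:claim} follows again from $\lambda\ge\frac12$.
\end{proof}

We can now answer the question posed in the introduction.

\begin{theorem}\label{thm:main}
Let $H$ be an infinite valid matrix. Alphabets are standard Borel unless stated otherwise.
\begin{itemize}
\item[(a)] The following are equivalent:
\begin{itemize}
\item[(1)] $H$ satisfies (P4);
\item[(2)] $H$ is a uniform limit of mixing matrices of stationary processes;
\item[(3)] $H$ is an entrywise limit of mixing matrices of stationary processes with finite alphabets.
\end{itemize}
The processes in (2) and (3) may be taken to be regular.
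\item[(b)] $H$ satisfies (P4) and (P5) if and only if, for every sequence of positive numbers $\eps_k$, there is a regular stationary process with
\[
h_{ij}\le\etab_{ij}\le h_{ij}+\eps_{j-i}\qquad\text{for all }i<j .
\]
\item[(c)] If \eqref{eq:margin} holds for some $\lambda<1$, and $\inf_ih(i,k)>0$ for every $k$, then $H$ is the mixing matrix of a regular stationary process.
\end{itemize}
\end{theorem}

\begin{proof}
If $H$ satisfies \eqref{eq:margin} and $G$ is the set of all types, Lemma \ref{lem:coeff} gives
\begin{equation}\label{eq:sandwich}
h(i,k)\le\etab(i,k)\le\max\{h(i,k),\ \lambda h(i,k)+\eps_k\}.
\end{equation}
Taking $\lambda=1$ produces the processes in (b). Conversely, if these processes exist, Lemma \ref{lem:nec} gives $h(i,k)\le\cost(\gamma)+2\sum_n\eps_n$ for every path below $(i,k)$, and the sum can be made arbitrarily small.

For (c), we may assume $\lambda\ge\frac12$. Apply \eqref{eq:sandwich} with $\eps_k=(1-\lambda)\inf_ih(i,k)$.

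In (a), each inequality in (P4) involves finitely many entries, so both (2) and (3) imply (1) by Lemma \ref{lem:nec}. Assume (1) and let $0<\eps<1$. The valid matrix $h'(i,k)=\max\{h(i,k),\eps\}$ satisfies (P4), since costs have not decreased and are now at least $2\eps$. It satisfies (P5), since infinite paths now have infinite cost. Apply the construction to this matrix with $\lambda=1$ and $\eps_k=\eps$. For every $G$ we get $\etab_{ij}\le h_{ij}+2\eps$. If $G$ contains all types, we also get $\etab_{ij}\ge h_{ij}$, which proves (2). A finite $G$ suffices to ensure $\etab_{ij}\ge h_{ij}-\eps$ on any given finite set of entries, which proves (3).
\end{proof}

\begin{corollary}\label{cor:toeplitz}
Let $H$ be valid, with $0<h(i,k)\le h(i+1,k)$ for all $i,k$. Then $H$ is the mixing matrix of a regular stationary process on a standard Borel alphabet. In particular, for every sequence $1\ge t_1\ge t_2\ge\cdots$ of positive numbers there is such a process with $\etab_{ij}=t_{j-i}$.
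\end{corollary}

\begin{proof}
The first term in the cost of a path below $(i,k)$ is at least $2h(i,k)$. Apply Theorem \ref{thm:main}(c) with $\lambda=\frac12$.
\end{proof}

\begin{remark}
The errors in (a) and (b) cannot be dispensed with. Let the first row of $H$ vanish and let all other entries above the main diagonal equal $1$. Then (P4) and (P5) hold. However, a stationary process with $\etab_{12}=0$ is i.i.d., so its whole matrix vanishes.
\end{remark}

For the rest of the paper, $X$ is a stationary process on a \emph{finite} alphabet $\Omega$. We write $\rho_i=\etab_{i,i+1}$ for the largest entry of row $i$, and ask how fast $\rho_i$ can tend to zero. Condition (P4) sets no limit on this. It holds for every valid matrix with constant rows, because a finite path below $(i,k)$ must visit row $i$.

We need the theorem of Pinsker, Rokhlin and Sinai \cite{RS}: for a stationary process on a finite alphabet, the past tail $\calT$ coincides modulo null sets with the future tail $\bigcap_t\sigma(X_t^\infty)$. Define the stationary sequence of random probability vectors
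\[
p_t(z)=\P(X_t=z\mid\calT),\qquad z\in\Omega .
\]

\begin{lemma}\label{lem:tail}
If $\rho_i\to0$, then the $X_t$ are conditionally independent given $\calT$, and
\[
\E\bigl|p_n(z)-\E[p_n(z)\mid X_1^{n-1}]\bigr|\le\rho_n/2\qquad(n\ge1,\ z\in\Omega).
\]
\end{lemma}

\begin{proof}
Let $E\in\sigma(X_1^\infty)$. By \eqref{eq:incr}, $\P(E\mid X_{1-i}^0)$ and $\P(E\mid X_{1-i}^{-1})$ differ by at most $\rho_i$. Martingale convergence gives $\P(E\mid X_{-\infty}^0)=\P(E\mid X_{-\infty}^{-1})$. Shifting and iterating, we find $\P(E\mid X_{-\infty}^0)=\P(E\mid\calT)$. This and its shifts prove conditional independence.

Since $\calT\subset\sigma(X_{n+1}^\infty)$ modulo null sets, it follows that $p_n(z)=\P(X_n=z\mid X_1^{n-1},X_{n+1}^\infty)$. Condition on $X_1^{n-1}=y$, and let $\bar p$ be the conditional mean of $p_n(z)$. If $0<\bar p<1$, Bayes' formula gives
\begin{equation}\label{eq:bayes}
\E\bigl[|p_n(z)-\bar p|\bigm|y\bigr]=2\bar p(1-\bar p)\TV{\calL(X_{n+1}^\infty\mid y,X_n=z)-\calL(X_{n+1}^\infty\mid y,X_n\ne z)} .
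\end{equation}
The right side is at most $\rho_n/2$. If $\bar p$ is $0$ or $1$, the left side vanishes.
\end{proof}

Thus a small $\rho_n$ means that the first $n-1$ observations locate $p_n$ accurately. On the other hand, small $\rho_i$ for $i<n$ limit how fast they can do so. We quantify this with the familiar cosine test function for a martingale confined to an interval, modified near the endpoints.

\begin{lemma}\label{lem:cos}
For every $C>\pi^2/8$ there are constants $\omega,\rho_*>0$ and a continuous function $\psi$ on $[0,1]$ such that
\[
2\min\{u,1-u\}\le\psi(u)\le\omega\min\{u,1-u\},
\]
and $\E\psi(U)\ge e^{-C\rho^2}\psi(\E U)$ whenever $U$ takes values in a subinterval of $[0,1]$ of length $\rho\le\rho_*$.
\end{lemma}

\begin{proof}
Choose $\omega>\pi$ with $\omega^2/8<C$. The arch $\cos(\omega(u-\frac12))$, $|u-\frac12|\le\pi/(2\omega)$, has both feet strictly inside $(0,1)$. Extend it by zero to $[0,1]$ and let $\psi$ be its least concave majorant. Then $\psi$ agrees with the arch on a closed interval $J$, on which $\psi\ge c$ for some $c>0$. Outside $J$ it follows the tangents through $(0,0)$ and $(1,0)$. It is continuously differentiable and $\omega$-Lipschitz, with $\psi(\frac12)=1$, and this gives the stated bounds.

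We have $\psi''=-\omega^2\psi$ inside $J$ and $\psi''=0$ outside. Let $u=\E U$. If $v\in J$ and $|v-u|\le\rho$, then $\psi(u)\ge\psi(v)(1-\omega\rho/c)$. The variance of $U$ is at most $\rho^2/4$, so for $\rho<c/\omega$ Taylor's formula gives
\[
\E\psi(U)\ge\psi(u)\Bigl(1-\frac{\omega^2\rho^2}{8(1-\omega\rho/c)}\Bigr).
\]
The last factor is at least $e^{-C\rho^2}$ for small $\rho$.
\end{proof}

A \emph{periodic product measure} is the law of an independent sequence whose marginals are periodic in time.

\begin{theorem}\label{thm:gap}
Let $X$ be a stationary process on a finite alphabet, and suppose that
\[
\limsup_{i\to\infty}\sqrt i\;\etab_{i,i+1}<\frac2\pi .
\]
Then the law of $X$ is a finite mixture of periodic product measures. Moreover, there is an $m$ such that $X_1^m$ determines the component of the mixture, and $\etab_{ij}=0$ for all $i>m$.
\end{theorem}

\begin{proof}
Choose $A<2/\pi$ with $\rho_i\le A/\sqrt i$ for all large $i$. Then choose $C>\pi^2/8$ with $CA^2<\frac12$, and take $\psi,\omega,\rho_*$ from Lemma \ref{lem:cos}. Fix $m\ge1$ such that $\rho_i\le\min\{\rho_*,A/\sqrt i\}$ for $i>m$. For $n>m$ and $z\in\Omega$, put
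\[
U_i(x)=\P(p_n(z)\le x\mid X_1^i),\qquad\Psi_i=\E\int_0^1\psi(U_i(x))\,dx .
\]
The event $\{p_n(z)\le x\}$ belongs to the future tail. So, given $X_1^{i-1}$, the variable $U_i(x)$ has mean $U_{i-1}(x)$ and takes values in an interval of length at most $\rho_i$. By Lemma \ref{lem:cos},
\begin{equation}\label{eq:speed}
\Psi_{n-1}\ge\Psi_m\exp\Bigl(-C\sum_{m<i<n}\rho_i^2\Bigr)\ge n^{-CA^2}\Psi_m .
\end{equation}

For a distribution function $U$ on $[0,1]$, the integral $\int_0^1\min\{U,1-U\}$ is the mean absolute deviation about a median. This is at most the mean absolute deviation about the mean, so Lemma \ref{lem:tail} gives $\Psi_{n-1}\le\omega\rho_n/2$. In the other direction, $\Psi_m\ge2\E|p_n(z)-f_{n,z}(X_1^m)|$, where $f_{n,z}(X_1^m)$ is a conditional median of $p_n(z)$. With \eqref{eq:speed}, we obtain
\begin{equation}\label{eq:approx}
\E|p_n(z)-f_{n,z}(X_1^m)|=O\bigl(n^{CA^2-1/2}\bigr)\longrightarrow0 .
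\end{equation}

Fix $L$. The law of the block $(p_{n+1},\ldots,p_{n+L})$ does not depend on $n$. By \eqref{eq:approx}, the block is within $o(1)$ in $L^1$ of a random vector with at most $|\Omega|^m$ values. Its support therefore has at most $|\Omega|^m$ points. Otherwise we could choose $|\Omega|^m+1$ well-separated balls of positive probability, and each approximating vector would stay a fixed distance away from one of them.

Since $L$ is arbitrary, the whole sequence $(p_t)_{t\in\Z}$ almost surely takes one of at most $|\Omega|^m$ values. The shift permutes these values, so they have a common period $Q$. By Lemma \ref{lem:tail}, the law of $X$ is a finite mixture of periodic product measures. Since $p_t=p_{t+lQ}$ for all $l$, letting $l\to\infty$ in \eqref{eq:approx} shows that every $p_t$ is a function of $X_1^m$. For $i>m$, the conditional law of $X_{i+1}^\infty$ given $X_1^i$ is then $\bigotimes_{t>i}p_t$. It depends only on $X_1^m$, so $\rho_i=0$.
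\end{proof}

For example, the matrix $h_{ij}=1/i$ satisfies (P1)--(P4) but belongs to no stationary process on a finite alphabet. Two constructions show how little room there is to improve Theorem \ref{thm:gap}.

\begin{proposition}\label{prop:sharp}
\leavevmode
\begin{itemize}
\item[(a)] For every $A>\sqrt{2/\pi}$ there is an exchangeable binary process with $\rho_i>0$ for all $i$ and $\limsup_i\sqrt i\,\rho_i\le A$.
\item[(b)] For every sequence of positive numbers $\eps_i$ there is a stationary binary process with infinitely many nonzero rows such that $\rho_i\le\eps_i$ for infinitely many $i$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Let $0<\delta<\frac12$, let $\theta$ be uniform on $[\frac12-\delta,\frac12+\delta]$, and given $\theta$ let the $X_t$ be independent Bernoulli$(\theta)$ variables. Then $p_n(1)=\theta$, and \eqref{eq:bayes} holds by Bayes' formula. The conditional law of $\theta$ given a finite word is nondegenerate, so $\rho_n>0$.

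Given a word of length $n-1\ge1$ with $k$ ones, $\theta$ has density proportional to $\theta^k(1-\theta)^{n-1-k}$ on its interval. The second derivative of the log-density is at most $-1/\tau^2$, where $\tau=(\frac12+\delta)/\sqrt{n-1}$. By a theorem of Brascamp and Lieb \cite[Theorem 5.1]{BL}, a density that is the product of a log-concave function and a Gaussian density of variance $\tau^2$ has mean absolute deviation about its mean at most $\tau\sqrt{2/\pi}$. Since $\bar p(1-\bar p)\ge\frac14-\delta^2$, \eqref{eq:bayes} gives
\[
\rho_n\le\frac1{1-2\delta}\sqrt{\frac2{\pi(n-1)}} .
\]
Now take $\delta$ small.

(b) A \emph{pattern of period $N$} is an $N$-periodic sequence in $\{0,1,*\}^{\Z}$ that contains a $*$ and in which any two shifts that are distinct modulo $N$ clash, meaning that one has a $0$ where the other has a $1$. The constant sequence $*$ is a pattern of period $N_0=1$.

Given a pattern of period $N$, choose a position $t_0$ holding $*$ and an integer $L\ge3$. At position $t_0+Nu$, write $0$ if $u\in A_0$ and $1$ if $u\in A_1$, where, modulo $L^2$,
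\[
A_0=\{0,-1,\ldots,-(L-1)\},\qquad A_1=\{1,L,2L,\ldots,(L-1)L\}.
\]
These sets are disjoint, and $A_1-A_0$ contains every nonzero residue. So the result is a pattern of period $NL^2$, and the new symbols have density at most $2/L$. Iterating with $L_1,L_2,\ldots$ gives patterns of periods $N_1,N_2,\ldots$.

Let $\Theta=(\Theta_k)$ be a consistent sequence of uniform residues modulo $N_k$, and shift the $k$th pattern by $\Theta_k$. Let $X_t$ be the binary symbol written at $t$ by one of the shifted patterns, if there is one, and an independent fair bit otherwise. This process is stationary, and any $N_k$ consecutive symbols determine $\Theta_k$. Thus $\Theta$ is tail measurable and nonatomic, so the law of $X$ is not a finite mixture of product measures. By Theorem \ref{thm:gap}, infinitely many rows are nonzero.

Let $i=N_k+1$ and condition on the value of $\Theta_k$, which $X_1^{i-1}$ determines. Let $E$ be the event that no later pattern writes a new symbol in $[1,i]$. Its conditional probability is at least $1-\tau$, where $\tau=2iN_k\sum_{l>k}1/L_l$; we choose the $L_l$ so that $\tau<1$. On $E$, the probability given $\Theta$ of each compatible word of length $i$ is constant and at least $2^{-i}$. Therefore $\calL(\Theta\mid X_1^i)$ is within $2^i\tau/(1-\tau)$ of $\calL(\Theta\mid\Theta_k,E)$. Given $\Theta$, the future is independent of $X_1^i$, so $\rho_i\le2^{i+1}\tau/(1-\tau)$. This is at most $\eps_i$ for every $k$ if the $L_l$ grow fast enough.
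\end{proof}

\begin{remark}
The best constant in Theorem \ref{thm:gap} lies between $2/\pi\approx0.637$ and $\sqrt{2/\pi}\approx0.798$, and we have not determined it. We also do not know whether a countable alphabet suffices in Theorem \ref{thm:main}(b) and (c). Our construction needs an uncountable one only because each type has its own coin.
\end{remark}

\begin{thebibliography}{99}

\bibitem{Bradley} R.~C. Bradley. Basic properties of strong mixing conditions. A survey and some open questions. \emph{Probab. Surveys}, 2:107--144, 2005.

\bibitem{BL} H.~J. Brascamp and E.~H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.}, 22:366--389, 1976.

\bibitem{CCKR} J.-R. Chazottes, P.~Collet, C.~K\"ulske, and F.~Redig. Concentration inequalities for random fields via coupling. \emph{Probab. Theory Related Fields}, 137:201--225, 2007.

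\bibitem{KO} H.~Kesten and G.~L. O'Brien. Examples of mixing sequences. \emph{Duke Math. J.}, 43:405--415, 1976.

\bibitem{K} L.~Kontorovich. Constructing processes with prescribed mixing coefficients. arXiv:0711.0986, 2007.

\bibitem{KR} L.~Kontorovich and K.~Ramanan. Concentration inequalities for dependent random variables via the martingale method. \emph{Ann. Probab.}, 36:2126--2158, 2008.

\bibitem{MH} M.~Morse and G.~A. Hedlund. Symbolic dynamics. \emph{Amer. J. Math.}, 60:815--866, 1938.

\bibitem{RS} V.~A. Rokhlin and Ya.~G. Sinai. Construction and properties of invariant measurable partitions. \emph{Dokl. Akad. Nauk SSSR}, 141:1038--1041, 1961.

\bibitem{Samson} P.-M. Samson. Concentration of measure inequalities for Markov chains and $\Phi$-mixing processes. \emph{Ann. Probab.}, 28:416--461, 2000.

\bibitem{Zhao} G.~Zhao. Stochastic operator algebras: intrinsic cumulant geometry. arXiv:2606.29292, 2026.

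\end{thebibliography}
\end{document}
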